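\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mm}{MMSE}

\title{Sharp limits on the mean square error comparison\\ of two general ridge estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two general ridge estimators of a $k$-dimensional regression coefficient are compared at a fixed parameter value. One uses the dispersion matrix of the error term, the other ignores it, and both penalties are proportional to $\lambda>0$. Tsukuda and Kurata expanded the difference of their mean square error matrices to first order in $\lambda$. We show that an eigenvalue of this difference, unless identically zero, vanishes to order at most $2k+2$ at $\lambda=0$. We also show that the set of $\lambda$ for which the difference is positive definite consists of at most $k$ open intervals, apart from one that may start at $0$. For $k\ge4$ both statements are best possible. On every design with at least $2k-1$ observations and distinct singular values, ordinary ridge estimators attain the order $2k+2$ and every such set, for a suitable coefficient and a dispersion matrix arbitrarily close to the identity. In contrast, the expansion to second order always decides whether the two estimators coincide.

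\medskip
\noindent MSC-2020. primary: 62J07. secondary: 62J05, 15A29.\\
key words and phrases: General linear model; Inverse eigenvalue problem; Mean square error matrix; Perturbation approach
\end{abstract}

\section{Introduction}

This paper determines how complicated the comparison of two general ridge estimators can become when the size of the penalty varies. The setting is the general linear model
\[
y=X\beta+e,\qquad {\sf E}[e]=0,\qquad {\sf E}[ee^\top]=\sigma^2\Omega ,
\]
in which the $n\times k$ matrix $X$ has rank $k<n$, $\sigma>0$ and $\Omega\in\mathcal S^+(n)$. We write $\mathcal S^+(m)$ and $\mathcal S^N(m)$ for the positive definite and the positive semidefinite matrices of order $m$. The columns of $Z$ form an orthonormal basis of the null space of $X^\top$. The general ridge estimators of Rao (1976) are
\[
\hat\beta(\Psi,K)=(X^\top\Psi^{-1}X+K)^{-1}X^\top\Psi^{-1}y,\qquad \Psi\in\mathcal S^+(n),\ K\in\mathcal S^N(k),
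\]
and they are judged here by $\mm(\hat\beta)={\sf E}[(\hat\beta-\beta)(\hat\beta-\beta)^\top]$.

Without a penalty the comparison is simple. The matrix $\mm(\hat\beta(I,0))-\mm(\hat\beta(\Omega,0))$ is positive semidefinite, and it vanishes exactly when $\Omega=X\Gamma X^\top+Z\Delta Z^\top$ for some positive definite $\Gamma$ and $\Delta$ (Rao, 1967). Its rank is $\rk(X^\top\Omega Z)$, the number by which Kurata (1998) classified dispersion matrices.

Tsukuda and Kurata (2020) proved that $\hat\beta(\Omega,K_1)$ and $\hat\beta(I,K_2)$ coincide exactly when $\Omega$ has Rao's form with $X^\top X\Gamma K_1=K_2$. To treat the remaining cases, they fixed $L_1,L_2\in\mathcal S^N(k)$ and expanded
\begin{equation}\label{D}
D(\lambda)=\sigma^{-2}\bigl\{\mm(\hat\beta(I,\lambda L_2))-\mm(\hat\beta(\Omega,\lambda L_1))\bigr\}
\end{equation}
to first order in $\lambda$. Their two step classification uses the ranks $v_1$ and $v_2$ of the constant and the linear coefficient. Further conditions for exact equality were obtained by Mukasa and Tsukuda (2025) and Mukasa (2025, 2026).

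Two questions about this approach appear not to have been studied. First, how far must the expansion be carried before every nonzero eigenvalue of $D(\lambda)$ becomes visible? Second, what can happen when $\lambda$ is not small? For the second question we consider, at a fixed $(\beta,\sigma)$, the \emph{dominance set}
\[
\Lambda=\{\lambda>0: D(\lambda)\in\mathcal S^+(k)\}.
\]
It consists of the $\lambda$ for which using $\Omega$ strictly improves the estimation of every nonzero linear function of $\beta$.

Criteria that compare two biased estimators at a given $\lambda$ are surveyed by Trenkler and Toutenburg (1990). The classical result on the dependence on $\lambda$ concerns ridge against least squares when $\Omega=I$. There the ridge estimator is better exactly when
\[
\beta^\top\{2\lambda^{-1}I+(X^\top X)^{-1}\}^{-1}\beta<\sigma^2,
\]
which describes a single interval starting at $0$; see Theobald (1974) and Gro\ss{} (2003). The picture for \eqref{D} is quite different. In Section 2 we prove that every dominance set has the form
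\begin{equation}\label{form}
\begin{gathered}
\Lambda=(0,b_0)\cup(a_1,b_1)\cup\dots\cup(a_m,b_m),\qquad 0\le m\le k,\\
0\le b_0\le a_1<b_1\le\dots\le a_m<b_m\le\infty .
\end{gathered}
\end{equation}
The first interval is empty if $b_0=0$, and $b_0=\infty$ is allowed if $m=0$. We also prove that an eigenvalue of $D(\lambda)$ which is not identically zero vanishes to order at most $2k+2$ at $\lambda=0$.

The main result, in Section 3, is the converse. Suppose that
\begin{equation}\label{design}
k\ge4,\qquad n\ge 2k-1,\qquad X^\top X\text{ has distinct eigenvalues }s_1,\dots,s_k .
\end{equation}
Then every set \eqref{form} occurs for some $\Omega$ and $\beta/\sigma$. This holds already for the ordinary ridge estimators $\hat\beta(\Omega,\lambda I)$ and $\hat\beta(I,\lambda I)$, and with $\Omega$ arbitrarily close to $I$. Thus dominance can be lost or regained at $2k+1$ freely chosen values of $\lambda$.

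Section 4 returns to the perturbation approach. Under \eqref{design} the order $2k+2$ is attained, so no number of terms independent of $k$ makes all eigenvalues visible. If one asks only whether the estimators coincide, three terms suffice in every model, whereas two do not in general.

\section{Upper bounds for arbitrary penalties}

In this section $X$, $\Omega$, $L_1$, $L_2$ and $\theta=\beta/\sigma$ are arbitrary. Put $S=X^\top X$, $T=X^\top\Omega^{-1}X$ and
\[
A_1=T^{-1}L_1,\qquad \Gamma_1=T^{-1},\qquad A_2=S^{-1}L_2,\qquad \Gamma_2=S^{-1}X^\top\Omega XS^{-1}.
\]
Then
\begin{equation}\label{shrink}
\hat\beta(\Omega,\lambda L_1)=(I+\lambda A_1)^{-1}\hat\beta(\Omega,0),\qquad
\hat\beta(I,\lambda L_2)=(I+\lambda A_2)^{-1}\hat\beta(I,0).
\end{equation}
Hence $D=M_2-M_1$, where
\begin{equation}\label{M}
M_j(\lambda)=(I+\lambda A_j)^{-1}\bigl(\Gamma_j+\lambda^2A_j\theta\theta^\top A_j^\top\bigr)(I+\lambda A_j^\top)^{-1}.
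\end{equation}
The matrices $M_j$ are positive definite and analytic on a neighborhood of $[0,\infty)$. By the Gauss--Markov theorem, $D(0)\in\mathcal S^N(k)$.

The eigenvalues of a symmetric matrix that depends analytically on a real parameter can be labelled so as to be analytic (Rellich's theorem; Kato, 1976, Chapter II, Theorem 6.1). Let $\mu_1,\dots,\mu_r$ be those eigenvalues of $D$ that are not identically zero, and let $m_1,\dots,m_r\ge0$ be their orders of vanishing at $\lambda=0$. Finally, define
\[
P(\lambda)=\det(T+\lambda L_1)^2\det(S+\lambda L_2)^2\det D(\lambda).
\]

\begin{thm}\label{upper}
The following statements hold.
\begin{enumerate}
\item[(i)] $P$ is a polynomial of degree at most $2k+2$. If $\Lambda$ is unbounded, its degree is at most $2k+1$.
\item[(ii)] $m_1+\dots+m_r\le\min\{2r+4,\,2k+2\}$.
\item[(iii)] $\Lambda$ is of the form \eqref{form}.
\end{enumerate}
\end{thm}

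\begin{proof}
We first replace $D$ by a quadratic matrix polynomial. Write $\|x\|_j^2=x^\top\Gamma_j^{-1}x$ and
\[
\Phi_j(x,\xi)=\|x+\lambda A_j(x+\xi\theta)\|_j^2+\xi^2\qquad(x\in\mathbb R^k,\ \xi\in\mathbb R).
\]
The coefficient of $\xi^2$ is $\gamma_j=1+\lambda^2\|A_j\theta\|_j^2$. The formulas for the inverse and the determinant of a rank one update give
\[
\min_\xi\Phi_j(x,\xi)=x^\top M_j^{-1}x,\qquad
\det M_j=\frac{\gamma_j\det\Gamma_j}{\det(I+\lambda A_j)^2}.
\]
Let $H(\lambda)$ be the symmetric matrix of order $k+2$ of the quadratic form $\Phi_1(x,\xi_1)-\Phi_2(x,\xi_2)$. Its entries are polynomials of degree at most two. Its $(\xi_1,\xi_2)$ block is $\diag(\gamma_1,-\gamma_2)$, and the Schur complement of this block is
\[
Q=M_1^{-1}-M_2^{-1}=M_1^{-1}DM_2^{-1}.
\]
Therefore $\det H=-\gamma_1\gamma_2\det Q$ is a nonzero constant multiple of $P$, and $P$ is a polynomial. If $\lambda\in\Lambda$, then $Q$ is positive definite and $H$ has $k+1$ positive eigenvalues.

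(i) Substitute
\[
x=t\theta+u/\lambda,\qquad \xi_1=\zeta/\lambda-t,\qquad \xi_2=-t .
\]
This change of variables has determinant $\pm\lambda^{-k-1}$. As $\lambda\to\infty$, the transformed quadratic form in $(u,\zeta,t)$ converges to
\[
\|t\theta+A_1(u+\zeta\theta)\|_1^2-\|t\theta+A_2u\|_2^2 .
\]
Call its matrix $H_\infty$. Then $\lambda^{-2k-2}\det H\to\det H_\infty$, which proves the first claim. The first term of the limit has rank at most $k$, so $H_\infty$ has at most $k$ positive eigenvalues. If $\Lambda$ is unbounded, $H_\infty$ is also a limit of matrices with $k+1$ positive eigenvalues. It is then singular, which proves the second claim.

(ii) We may assume $r\ge1$. The squares of the $r\times r$ minors of $D$ sum to $(\mu_1\cdots\mu_r)^2$, so each of these minors is $O(\lambda^{m_1+\dots+m_r})$ as $\lambda\to0$. By the Cauchy--Binet formula, so is each $r\times r$ minor of $Q$. Since $Q$ and $D$ have equal rank, one such minor of $Q$ is not identically zero. Its product with $-\gamma_1\gamma_2$ is a minor of $H$ of order $r+2$, hence a polynomial of degree at most $2r+4$. This gives the bound $2r+4$, which is at most $2k+2$ if $r<k$. If $r=k$, the sum $m_1+\dots+m_r$ is the order of $P$ at $0$, and (i) applies.

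(iii) We may assume $\Lambda\neq\emptyset$. The set $\Lambda$ is open, $P>0$ on it, and every finite positive endpoint of a component is a zero of $P$. Thus there are finitely many components. An endpoint shared by two components is a zero of multiplicity at least two. We count zeros with multiplicity.

Let $(a_1,b_1),\dots,(a_m,b_m)$ be the components with positive left endpoint, in increasing order, and suppose $m\ge1$. They account for $2m$ zeros if $b_m<\infty$, and for $2m-1$ zeros if $b_m=\infty$. There is one further zero. Indeed, either $P(0)=0$, or $D(0)$ is positive definite and there is a component $(0,b_0)$ with $0<b_0\le a_1$. By (i), we get $2m+1\le2k+2$ in the bounded case and $2m\le2k+1$ in the unbounded case. Both give $m\le k$.
\end{proof}

\section{Dispersion matrices with a prescribed dominance set}

Throughout this section we assume \eqref{design} and take $L_1=L_2=I$. An orthogonal change of the parameter preserves ordinary ridge estimators, so we may assume $S=\diag(s_1,\dots,s_k)$. Put $\chi(\lambda)=\prod_{i}(\lambda+s_i)$.

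We shall prescribe the whole polynomial $P$ up to a positive factor. The targets are the real polynomials $p(\lambda)=\sum_{j=0}^{2k+2}p_j\lambda^j$ with
\begin{equation}\label{target}
p(0)=0,\qquad p_{2k+2}\le0,\qquad p(-s_i)<0\quad(i=1,\dots,k).
\end{equation}
Given such a $p$, let $\mathcal V$ be the space of polynomials that vanish at $0$ and have degree at most $\max\{\deg p,\,2k+1\}$. All members of $\mathcal V$ close to $p$ satisfy \eqref{target}.

\begin{lem}\label{rep}
Let $p$ satisfy \eqref{target}. There are vectors $w,\phi,h,z\in\mathbb R^k$ such that $w$ and $\phi$ are linearly independent, $w^\top\phi>0$, $h\ne0$, $h^\top w=0$ and
\begin{equation}\label{prep}
p=-\chi^2\bigl\{\lambda^2(h^\top f)^2+2\lambda\,z^\top f\bigr\},\qquad
f(\lambda)=(S+\lambda I)^{-1}(w-\lambda\phi).
\end{equation}
If $p_{2k+2}=0$, then $h^\top\phi=0$. The four vectors can be chosen as analytic functions of the polynomial on a neighborhood of $p$ in $\mathcal V$.
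\end{lem}

\begin{proof}
For any choice of $k$ signs, let $q$ be the polynomial of degree at most $k$ whose coefficient of $\lambda^k$ is $\sqrt{-p_{2k+2}}$ and which satisfies
\[
q(-s_i)=\pm\sqrt{-p(-s_i)}\,/s_i\qquad(i=1,\dots,k).
\]
Then $p+\lambda^2q^2$ has degree at most $2k+1$ and vanishes at $0,-s_1,\dots,-s_k$. Hence
\begin{equation}\label{qg}
p=-\lambda^2q^2-2\lambda\chi g
\end{equation}
for a polynomial $g$ of degree at most $k$. Let $q_i=q(-s_i)/\chi'(-s_i)$ and $g_i=g(-s_i)/\chi'(-s_i)$ be the residues of $q/\chi$ and $g/\chi$ at $-s_i$. Note that $q_i\ne0$. Consider the linear equations
\begin{equation}\label{lin}
\sum_{i=1}^k q_ix_i=0,\qquad
\sum_{i=1}^k\frac{q_i}{s_i}x_i=\frac{q(0)}{\chi(0)},\qquad
\sum_{i=1}^k\frac{g_i}{s_i}x_i=\frac{g(0)}{\chi(0)} .
\end{equation}

We claim that the signs can be chosen so that the $3\times3$ coefficient matrix of $(x_2,x_3,x_4)$ is nonsingular. Reversing the first sign replaces $q$ and $g$ by
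\[
q^*=q-\frac{2q_1\chi}{\lambda+s_1},\qquad
g^*=g+\frac{q_1\lambda(q+q^*)}{\lambda+s_1}.
\]
For $i\ge2$ this gives
\[
q_i^*=q_i,\qquad \frac{g_i^*}{s_i}=\frac{g_i}{s_i}+\frac{2q_1q_i}{s_i-s_1}.
\]
The two determinants therefore differ by
\[
2q_1q_2q_3q_4\,\det\bigl(1,\ s_i^{-1},\ (s_i-s_1)^{-1}\bigr)_{i=2,3,4}.
\]
This number is nonzero, because $s(s-s_1)$, $s-s_1$ and $s$ form a basis of the polynomials in $s$ of degree at most two, and $s_2,s_3,s_4$ are distinct. So one of the two determinants is nonzero, as claimed.

Fix such signs and put $x_i=0$ for $i\ge5$. Then \eqref{lin} determines $x_2,x_3,x_4$ as affine functions of $x_1$. Choose $x_1\in(0,1)$ with
\begin{equation}\label{indep}
x_2\ne\frac{s_1x_1}{s_1x_1+s_2(1-x_1)} .
\end{equation}
This is possible because the right side is not affine in $x_1$. With $\pi_1>0$ and $\pi_2=\dots=\pi_k=1$, define
\[
w_i=\pi_ix_i,\qquad \phi_i=\frac{\pi_i(1-x_i)}{s_i},\qquad h_i=\frac{q_i}{\pi_i},\qquad z_i=\frac{g_i}{\pi_i}.
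\]
We take $\pi_1$ so large that $w^\top\phi=\sum_i\pi_i^2x_i(1-x_i)/s_i$ is positive. Condition \eqref{indep} says that $w_1\phi_2\ne w_2\phi_1$, so $w$ and $\phi$ are independent. Clearly $h\neq0$, and the first equation in \eqref{lin} says that $h^\top w=0$.

The $i$th entry of $f$ is bounded at infinity, has residue $w_i+s_i\phi_i=\pi_i$ at $-s_i$, and equals $\pi_ix_i/s_i$ at $0$. Hence $h^\top f-q/\chi$ and $z^\top f-g/\chi$ have no poles and are constant. Both vanish at $0$ by \eqref{lin}. Thus $h^\top f=q/\chi$ and $z^\top f=g/\chi$, and \eqref{qg} becomes \eqref{prep}. Letting $\lambda\to\infty$ in $h^\top f=q/\chi$ gives $h^\top\phi=-\sqrt{-p_{2k+2}}$.

For a nearby polynomial in $\mathcal V$, keep the signs, $x_1$ and $\pi_1$ unchanged. Every square root above is taken of a quantity that is either positive near $p$ or identically zero on $\mathcal V$. The remaining steps are rational, and the required inequalities are open conditions. This proves the last assertion.
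\end{proof}

The next proof starts from a model in which $P$ vanishes identically and moves away from it. The idea of working near such a degenerate point comes from pole placement in control theory (Wang, 1992; Rosenthal, Schumacher and Willems, 1995). Those arguments use the first variation of a determinant. Here we use the second variation, which turns out to be the expression in \eqref{prep}.

\begin{thm}\label{main}
Assume \eqref{design}, let $L_1=L_2=I$, and let $p$ satisfy \eqref{target}. There are $\theta\in\mathbb R^k$ and $\Omega\in\mathcal S^+(n)$, with $\Omega$ as close to $I$ as desired, such that
\begin{enumerate}
\item[(i)] $P=cp$ for a constant $c>0$;
\item[(ii)] $D(\lambda)$ has at least $k-1$ positive eigenvalues for every $\lambda\ge0$.
\end{enumerate}
In particular, the smallest eigenvalue of $D(\lambda)$ has the sign of $p(\lambda)$ for every $\lambda\ge0$.
\end{thm}

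\begin{proof}
\emph{Step 1: parametrization.}
Let $T\in\mathcal S^+(k)$, and let $R\in\mathcal S^N(k)$ have rank $k-1$. Since $n-k\ge k-1$, there is a $k\times(n-k)$ matrix $\Xi$ with $\Xi\Xi^\top=S^{-1}RS^{-1}$. Put
\begin{equation}\label{Omega}
\Omega=XT^{-1}X^\top+(Z+X\Xi)(Z+X\Xi)^\top .
\end{equation}
The matrix $(X,\,Z+X\Xi)$ is nonsingular. It follows that $\Omega\in\mathcal S^+(n)$, $X^\top\Omega^{-1}X=T$ and $X^\top\Omega X=ST^{-1}S+R$. Moreover, $\Omega\to I$ as $(T,R)\to(S,0)$.

Write $E=T-S$, $G=(T+\lambda I)^{-1}$ and $C=I-\lambda\theta\theta^\top$. Let
\[
J=(S+\lambda I)D(S+\lambda I),\qquad\text{so that}\qquad P=\det(T+\lambda I)^2\det J .
\]
We have $M_1=G(T+\lambda^2\theta\theta^\top)G$ and $(S+\lambda I)G=I-EG$. Using also $ST^{-1}S=T-2E+ET^{-1}E$ and $GT=I-\lambda G$, we obtain
\begin{align}
J&=ST^{-1}S+R+\lambda^2\theta\theta^\top-(I-EG)(T+\lambda^2\theta\theta^\top)(I-GE)\nonumber\\
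&=R-\lambda(EGC+CGE)+E(T^{-1}-M_1)E.\label{J}
\end{align}

\emph{Step 2: choice of the model.}
Take $w,\phi,h,z$ from Lemma \ref{rep} and put $\theta=\phi/\sqrt{w^\top\phi}$. Then $Cw=w-\lambda\phi$. Let $\kappa=z^\top\phi/w^\top\phi$ and $u=z-\kappa w$, so that $u^\top\phi=0$. Let $v$ be the vector in the span of $w$ and $\phi$ with $v^\top w=1$ and $v^\top\phi=0$. Fix $\nu>0$ and define the symmetric matrices
\[
E_1=\frac{\sqrt\nu}{\|h\|}\,hh^\top,\qquad
E_2=\kappa I+uv^\top+vu^\top-(u^\top w)vv^\top .
\]
They satisfy
\[
E_1w=0,\qquad E_2w=z,\qquad E_2\theta=\kappa\theta .
\]
With $\Pi$ the orthogonal projector onto $w^\perp$ and $\eta$ a small real number, use in \eqref{Omega}
\[
R=\nu\Pi,\qquad T=S+\eta E_1+\eta^2E_2 .
\]

For fixed $\lambda\ge0$ and $\eta\to0$, we have $Ew=\eta^2z$ and $GCw=f+O(\eta)$. Hence \eqref{J} gives
\begin{align*}
\Pi J\Pi&=\nu\Pi+O(\eta),\\
\Pi Jw&=-\eta\lambda\sqrt\nu\,(h^\top f)\,h/\|h\|+O(\eta^2),\\
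w^\top Jw&=-2\eta^2\lambda\,z^\top f+O(\eta^3).
\end{align*}
Taking the Schur complement of the block on $w^\perp$, we find
\[
\det J=-\frac{\nu^{k-1}\eta^2}{\|w\|^2}\bigl\{\lambda^2(h^\top f)^2+2\lambda\,z^\top f\bigr\}+O(\eta^3).
\]
Since $\det(T+\lambda I)=\chi(\lambda)+O(\eta)$, equation \eqref{prep} yields
\begin{equation}\label{Pexp}
P(\lambda)=\frac{\nu^{k-1}\eta^2}{\|w\|^2}\,p(\lambda)+O(\eta^3).
\end{equation}

\emph{Step 3: $P$ belongs to $\mathcal V$.}
The matrix $J(0)=R$ is singular, so $P(0)=0$. By Theorem \ref{upper}, $\deg P\le2k+2$. Suppose that $p_{2k+2}=0$. Then $h^\top\theta=0$, and so $E\theta=\eta^2\kappa\theta$. As $\lambda\to\infty$, \eqref{M} gives
\[
D(\lambda)=\lambda^{-1}(E\theta\theta^\top+\theta\theta^\top E)+O(\lambda^{-2}).
\]
The leading coefficient has rank at most one. Thus $\det D(\lambda)=O(\lambda^{1-2k})$ and $\deg P\le2k+1$.

\emph{Step 4: removal of the error term.}
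Carry out Steps 2 and 3 for every $\tilde p\in\mathcal V$ near $p$, using the analytic choice in Lemma \ref{rep}. This gives a polynomial $P_{\tilde p,\eta}\in\mathcal V$. Its values at fixed positive $\lambda$ are analytic in $(\tilde p,\eta)$ near $(p,0)$, and by interpolation so are its coefficients. By \eqref{Pexp}, the map
\[
F(\tilde p,\eta)=\|w(\tilde p)\|^2\,\nu^{1-k}\,\eta^{-2}P_{\tilde p,\eta}\in\mathcal V
\]
extends analytically to $\eta=0$, with $F(\tilde p,0)=\tilde p$. The implicit function theorem gives a curve $\tilde p(\eta)$ with $\tilde p(0)=p$ and $F(\tilde p(\eta),\eta)=p$. For every small $\eta\ne0$, the corresponding model satisfies (i).

Choose $\lambda_0>0$ larger than all real zeros of $p$. Along the curve, $J-R\to0$ uniformly on $[0,\lambda_0]$ as $\eta\to0$, and $R$ has $k-1$ eigenvalues equal to $\nu$. Hence (ii) holds on $[0,\lambda_0]$ for small $\eta$. On $[\lambda_0,\infty)$ the matrix $D(\lambda)$ is nonsingular by (i). Its inertia is therefore constant there, and (ii) holds for all $\lambda\ge0$. Choosing first $\nu$ and then $\eta$ small brings $\Omega$ as close to $I$ as desired.
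\end{proof}

\begin{cor}\label{sets}
Assume \eqref{design}. A subset of $(0,\infty)$ is the dominance set of $\hat\beta(\Omega,\lambda I)$ over $\hat\beta(I,\lambda I)$ for some $\Omega$ and $\beta/\sigma$ if and only if it is of the form \eqref{form}. The matrix $\Omega$ can be taken arbitrarily close to $I$.
\end{cor}

\begin{proof}
Necessity is Theorem \ref{upper}(iii). Given a set \eqref{form}, let $t_1\le\dots\le t_l$ be the finite terms of the list $b_0,a_1,b_1,\dots,a_m,b_m$, and put
\[
p(\lambda)=\lambda\prod_{j=1}^l(t_j-\lambda).
\]
This polynomial is negative on $(-\infty,0)$. Its degree is $l+1\le2k+2$, and its leading coefficient is $-1$ when $l=2k+1$. So it satisfies \eqref{target}. For $\lambda>0$, it is positive exactly on the given set, and Theorem \ref{main} applies.
\end{proof}

\begin{rem}
The maximal number $k+1$ of components occurs on an open set of pairs $(\Omega,\theta)$. Indeed, take $2k+1$ distinct positive endpoints. Then $D$ is positive definite at a point of each of the $k+1$ intervals and has negative determinant at a point of each gap. These finitely many conditions persist under small changes of $(\Omega,\theta)$.
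\end{rem}

\begin{rem}
Theorem \ref{main} controls the sign and the zeros of the smallest eigenvalue. It gives no lower bound for its magnitude. The assumption $k\ge4$ is used to solve \eqref{lin} with $x_1$ free, and the cases $k=2,3$ of Corollary \ref{sets} are not decided here.
\end{rem}

\section{Number of terms in the perturbation approach}

We now apply the preceding results to the expansion of $D(\lambda)$ at $\lambda=0$.

\begin{cor}\label{depth}
\begin{enumerate}
\item[(i)] In every model, the Taylor polynomial of $D$ of degree $2k+2$ determines the numbers of positive, negative and zero eigenvalues of $D(\lambda)$ for small $\lambda>0$.
\item[(ii)] Assume \eqref{design}, and let $L_1=L_2=I$ and $1\le m\le2k+2$. There are $\theta$ and $\Omega$, with $\Omega$ arbitrarily close to $I$, such that $k-1$ eigenvalues of $D(\lambda)$ have positive limits as $\lambda\to0$ and the remaining one is
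\[
(-1)^{m+1}c\lambda^m+O(\lambda^{m+1}),\qquad c>0 .
\]
For $m=2k+2$, the matrix $D(\lambda)$ is nonsingular and indefinite for every $\lambda>0$. Nevertheless, its Taylor polynomial of degree $2k+1$ is that of an analytic family of positive semidefinite matrices of rank $k-1$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) By Weyl's inequality, the ordered eigenvalues of $D(\lambda)$ and of its Taylor polynomial differ by $O(\lambda^{2k+3})$. By Theorem \ref{upper}(ii), an eigenvalue of the polynomial that is $O(\lambda^{2k+3})$ corresponds to a zero eigenvalue of $D(\lambda)$. Each of the others has, for small $\lambda>0$, the sign of the corresponding eigenvalue of $D(\lambda)$.

(ii) Apply Theorem \ref{main} to $p(\lambda)=-(-\lambda)^m$. The matrix $D(0)$ has $k-1$ positive eigenvalues. The remaining eigenvalue $\mu(\lambda)$ is $\det D(\lambda)$ divided by the product of the others, which gives the expansion. For $m=2k+2$ we have $p(\lambda)<0$ for all $\lambda>0$, so $D(\lambda)$ is nonsingular and indefinite. Near $0$ the eigenvalue $\mu(\lambda)$ is simple, and its eigenprojection $U(\lambda)$ is analytic. The required family is $D(\lambda)-\mu(\lambda)U(\lambda)$.
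\end{proof}

\begin{rem}
The assumption on $n$ is nearly necessary for the order $2k+2$. If this order occurs, Theorem \ref{upper}(ii) forces $r\ge k-1$, with the other $r-1$ orders equal to zero. Then $k-2\le\rk D(0)=\rk(X^\top\Omega Z)\le n-k$, that is, $n\ge2k-2$.
\end{rem}

\begin{rem}
If $D(\lambda)$ is positive definite for all small $\lambda>0$, every order is at most $2k+1$. Otherwise $P$ would be a multiple of $\lambda^{2k+2}$ and $\Lambda=(0,\infty)$, contrary to Theorem \ref{upper}(i). Under \eqref{design}, the case $m=2k+1$ of Corollary \ref{depth}(ii) shows that this bound is also attained.
\end{rem}

Equality of the estimators is much easier to detect. Mukasa and Tsukuda (2025) characterized it by equality of the covariance matrices together with equality of the biases for all $\beta$. The next theorem uses only three Taylor coefficients of $D$ at one parameter value.

\begin{thm}\label{equal}
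Let $X$, $\Omega$, $L_1$, $L_2$ and $\theta$ be arbitrary. Then $D(\lambda)=O(\lambda^3)$ as $\lambda\to0$ if and only if $\hat\beta(\Omega,\lambda L_1)=\hat\beta(I,\lambda L_2)$ for all $y$ and all $\lambda\ge0$. For each $k\ge2$, this becomes false if $O(\lambda^3)$ is replaced by $O(\lambda^2)$.
\end{thm}

\begin{proof}
Equal estimators give $D=0$. Conversely, suppose that $D(\lambda)=O(\lambda^3)$. The constant term gives $\Gamma_2=\Gamma_1=T^{-1}$. By the uniqueness of the best linear unbiased estimator, $\hat\beta(I,0)=\hat\beta(\Omega,0)$. In view of \eqref{shrink}, it remains to show $A_1=A_2$. Put
\[
A=T^{1/2}A_1T^{-1/2},\qquad B=T^{1/2}A_2T^{-1/2},\qquad \tau=T^{1/2}\theta,\qquad W=I+\tau\tau^\top .
\]
The matrix $A$ is symmetric. By \eqref{M},
\[
T^{1/2}M_2T^{1/2}=I-\lambda(B+B^\top)+\lambda^2\{B^2+(B^\top)^2+BWB^\top\}+O(\lambda^3),
\]
and the same formula holds for $M_1$ with $A$ in place of $B$. The linear terms show that $N=B-A$ is skew-symmetric. The quadratic terms then give
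\[
2N^2+NWA-AWN-NWN=0 .
\]
Multiply by $W$ and take the trace. The two middle terms drop out, since $WNW$ is skew-symmetric and $A$ is symmetric. As $\tau^\top N\tau=0$, what remains is
\[
0=2(\tr N^2+\tau^\top N^2\tau)-(\tr N^2+2\tau^\top N^2\tau)=-\tr(N^\top N).
\]
Hence $N=0$.

For the last assertion, take $X^\top X=I$ and $\Omega=X\Gamma X^\top+ZZ^\top$. Choose $\Gamma,L_2\in\mathcal S^+(k)$ close to $I$ with $\Gamma L_2\neq L_2\Gamma$, and put
\[
L_1=\tfrac12(\Gamma^{-1}L_2+L_2\Gamma^{-1})\in\mathcal S^+(k).
\]
Then $D(0)=0$ and $D'(0)=2\Gamma L_1\Gamma-L_2\Gamma-\Gamma L_2=0$. However, $A_1-A_2=\frac12(\Gamma L_2-L_2\Gamma)\Gamma^{-1}\ne0$, so the estimators differ for every $\lambda>0$.
\end{proof}

\begin{rem}
In the classification of Tsukuda and Kurata (2020), the class $v_1=v_2=0$ therefore contains pairs of distinct estimators. Adding the rank of the quadratic coefficient as a third step makes the zero class coincide with equality. By Corollary \ref{depth}(ii), no fixed number of further terms makes every eigenvalue visible in all dimensions.
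\end{rem}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}
\small

Gro\ss, J. (2003). \emph{Linear Regression}. Lecture Notes in Statistics 175. Springer.

Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.

Kurata, H. (1998). A generalization of Rao's covariance structure with applications to several linear models. \emph{J. Multivariate Anal.} 67, 297--305.

Mukasa, H. (2025). Bayes linear estimator in the general linear model. arXiv:2506.21192.

Mukasa, H. (2026). Parameter-free conditions for equality of general ridge estimators under spatial error models. arXiv:2601.18770.

Mukasa, H. and Tsukuda, K. (2025). Equality between two general ridge estimators and equivalence of their residual sums of squares. \emph{Statist. Papers} 66. arXiv:2405.20023.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 355--372.

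Rao, C. R. (1976). Estimation of parameters in a linear model. \emph{Ann. Statist.} 4, 1023--1037.

Rosenthal, J., Schumacher, J. M. and Willems, J. C. (1995). Generic eigenvalue assignment by memoryless real output feedback. \emph{Systems Control Lett.} 26, 253--260.

Theobald, C. M. (1974). Generalizations of mean square error applied to ridge regression. \emph{J. Roy. Statist. Soc. Ser. B} 36, 103--106.

Trenkler, G. and Toutenburg, H. (1990). Mean squared error matrix comparisons between biased estimators: an overview of recent results. \emph{Statist. Papers} 31, 165--179.

Tsukuda, K. and Kurata, H. (2020). Covariance structure associated with an equality between two general ridge estimators. \emph{Statist. Papers} 61, 1069--1084. arXiv:1705.02761.

Wang, X. (1992). Pole placement by static output feedback. \emph{J. Math. Systems Estim. Control} 2, 205--218.

\endgroup
\end{document}
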